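# Integer knapsack problems with unknown profit rates: an approximation scheme for finite-horizon Bayesian bandits with bounded integer returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer knapsack problem is studied in which $B$ units of a resource are given to projects one by one, and the value ranges of the profit functions must be learned from the profits received. Each unit returns an integer between $0$ and $q$. The returns of a project are independent draws from an unknown distribution, and these distributions have arbitrary independent known priors. For every fixed $q$ and $\varepsilon>0$, a randomized policy is constructed that never exceeds the budget, earns at least $1-\varepsilon$ times the expected profit of an optimal adaptive policy, and runs in time polynomial in $B$ and the input length. A special case is the classical finite-horizon Bayesian multi-armed bandit problem with Bernoulli rewards, for which the best guarantee known to us was $1/2-\varepsilon$.

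**Keywords** Knapsack problem · Adaptive allocation · Bayesian multi-armed bandit · Finite horizon · Approximation scheme

**Mathematics Subject Classification** 90C27 · 90C39 · 90C40

## 1 Introduction

Write $[a,b]$ for the set of integers from $a$ to $b$. Gurevsky et al. (2023) study the knapsack problem K1 of dividing $B$ resource units among $n$ projects so as to maximize their total success $\sum_j f_j(x_j)$, where $x_j\in[0,d_j]$ and all functions $f_j$ have the same value range. They solve the convex case in linear time and give an FPTAS for arbitrary non-decreasing functions. The concave case of K1, which they leave open, is polynomially solvable by the selection algorithm of Frederickson and Johnson (1982). Thus, the problem is well understood when the profit functions are known. In project funding, however, the value range of a project is usually discovered only by spending the resource on it. This paper deals with that situation.

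Let positive integers $q$, $B$ and $d_j\le B$, $j\in[1,n]$, be given. Project $j$ has an unknown probability distribution $\rho_j$ on $[0,q]$, whose mean is denoted by $\theta_j$. The distributions $\rho_1,\dots,\rho_n$ are drawn independently from known priors. Each unit given to project $j$ yields a *return*, which is an independent draw from $\rho_j$ and is observed at once. Let $f_j(x)$ be the sum of the first $x$ returns. Given $\rho_j$, the expected profit function is $\theta_jx$, and its value range is from $0$ to $\theta_jd_j$. A *policy* chooses the recipient of each unit on the basis of the returns seen so far. It may leave a project and resume it later.

**Problem AK1:**

$$\max_{\text{policies}}\ \mathbb E\sum_{j\in[1,n]}f_j(x_j),\ \text{ subject to }\ \sum_{j\in[1,n]}x_j\le B,\quad x_j\in[0,d_j],\ j\in[1,n],\ \text{ in every run.}$$

The expected profit of a policy is called its *value*, and the optimal value is denoted by $\mathrm{OPT}$.

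For $q=1$ and $d_j=B$, AK1 is the finite-horizon Bayesian multi-armed bandit problem, which goes back at least to Bradt et al. (1956). Its discounted infinite-horizon counterpart is solved by the index rule of Gittins (1979). This rule is not optimal for a finite horizon, and dynamic programming takes time exponential in $n$. Farias and Madan (2011) obtain a constant fraction of the optimum, and Guha and Munagala (2013) obtain the fraction $1/2-\varepsilon$. For projects that are arbitrary Markov chains, Gupta et al. (2011) obtain $1/48$ and Ma (2018) obtains $4/27$. We know of no guarantee above $1/2$ for arbitrary priors, even in the Bernoulli case.

The *state* of a project is the vector that counts its returns of each size. For every project $j$ and every possible state with fewer than $d_j$ returns, the input lists the rational conditional probabilities of the next return. These tables have at most $n(B+1)^{q+1}$ rows. They are easily computed, for example, for Beta and Dirichlet priors with rational parameters and for finitely supported priors with rational data. Policies may toss coins with rational biases. As in the papers above, running times are polynomial in $B$, which is the number of decisions to be made.

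**Theorem 1** *For every fixed $q$ and $\varepsilon>0$, there is a randomized policy for the problem* AK1 *whose value is at least $(1-\varepsilon)\mathrm{OPT}$ and whose running time is polynomial in $B$ and the input length.*

Our scheme uses decision trees of constant size. This idea is due to Bhalgat et al. (2011) and was developed by Li and Yuan (2013) and Fu et al. (2018). In their problems an item is never resumed, whereas a policy for AK1 can keep an unbounded number of partly explored projects in reserve. We treat these projects by a separation argument in the spirit of Blackwell (1956). We also use the rounding technique of Ibarra and Kim (1975) and the shifting technique of Hochbaum and Maass (1985).

In Sect. 2, we show that hiding some of the returns places all profit functions in a common value range, at a small loss. In Sect. 3, an approximation scheme is developed for a generic search problem. In Sect. 4, the problem with a common value range is reduced to the generic one. Section 5 contains a summary and open questions.

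## 2 Reduction to a common value range

Fix a number $\alpha\le\min\{\varepsilon,1\}/7$ such that $1/\alpha$ is an integer. Throughout the paper, $O(\cdot)$ hides absolute constants only.

### 2.1 Auxiliary statements

Let $m(s)$ be the conditional mean of $\theta_j$ in state $s$. The decision to give a unit precedes its return. Hence, the value of a policy equals $\mathbb E\sum_j\theta_jx_j$. It also equals the expected total credit if each unit given in state $s$ is credited with $m(s)$.

A project is *simulated* if its returns are generated from the input tables without spending the resource. If all projects but $j$ are simulated, then a policy becomes a randomized stopping rule for project $j$, with the same expected profit and consumption on this project. If units were given to a project before a policy asks for them, then their recorded returns can be *replayed* to the policy.

We need two standard inequalities.

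**Lemma 1** (a) *Let a policy control several independent finite processes, one step of one process at a time, and let $F_i\ge0$ depend only on the history of process $i$. Then $\mathbb E\prod_iF_i\le\prod_i\max\mathbb EF_i$, where the $i$-th maximum is over the policies that control process $i$ alone.*

(b) *Let $X=a_1+\dots+a_N$, where $a_i\ge0$ is known at step $i$ and the conditional expectation of $a_i+\dots+a_N$ at step $i$ is at most $\kappa$. Then $\mathbb EX^k\le k!\,\kappa^{k-1}\mathbb EX$ for all $k\ge1$.*

*Proof* (a) Let $V_i\ge F_i$ be the largest expectation of $F_i$ attainable from the current history of process $i$. A step changes one factor of $\prod_iV_i$ and does not increase it in expectation. Hence, this product is a supermartingale.

(b) We have $X^k\le k!\sum_{i_1\le\dots\le i_k}a_{i_1}\cdots a_{i_k}$. Conditioning at step $i_{k-1}$ bounds the sum over $i_k$ by $\kappa$. Repeat this $k-1$ times. □

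Let $L$ be the largest total expected profit of randomized stopping rules, one per project and respecting $d_j$, whose total expected consumption is at most $B$. This is the usual linear programming relaxation, see Guha and Munagala (2013). It has one variable per state, so $L$ is computable in polynomial time. Assume $L>0$, since otherwise the problem is trivial.

**Lemma 2** (a) *A policy that respects the bounds $d_j$ and consumes at most $tB$ units in expectation, $t\ge1$, has value at most $tL$.*

(b) $\mathrm{OPT}\le L\le16\,\mathrm{OPT}$.

*Proof* For (a), use each of the stopping rules induced by the policy with probability $1/t$. This also gives $\mathrm{OPT}\le L$.

Now take rules attaining $L$. Keep each independently with probability $1/4$ and cut it at $\lceil B/2\rceil$ units. The cut retains at least half of $\theta_jx_j$, because $x_j\le B$. Execute the rules one after another, skipping a rule if more than $B/2$ units have been spent. Skipping is independent of the project concerned and has probability at most $1/2$. The value is at least $L/16$. □

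The following lemma is proved in the Appendix.

**Lemma 3** *There is $\alpha'>0$, depending only on $\alpha$, such that any polynomial-time policy with budget $(1+\alpha')B$ can be converted into a polynomial-time policy with budget $B$ that retains a fraction $1-4\alpha$ of the value.*

### 2.2 Capped projects

Much of the optimum may come from very rare discoveries of very profitable projects. We replace them with more frequent discoveries of moderately profitable ones.

Set $\Lambda=(1+4/\alpha)L$ and $\Theta_j=\Lambda/d_j$. The initial state of project $j$ satisfies $m(s)<\Theta_j$, because $m(s)d_j\le\mathrm{OPT}$. Consider any state with $m(s)<\Theta_j$. Let return $v$ have probability $p_v$ and lead to the conditional mean $m_v$. Call $v$ *high* if $m_v\ge\Theta_j$ and *low* otherwise. Define

$$e^+=\sum_{v\text{ high}}p_v(m_v-\Theta_j),\qquad e^-=\sum_{v\text{ low}}p_v(\Theta_j-m_v).$$

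Since $\sum_vp_vm_v=m(s)$, we have $e^+<e^-$.

In the *capped project*, every high return is hidden, and a low return is hidden with probability $e^+/e^-$. A return that is not hidden changes the state as usual. Once a return is hidden, the project is *at the top*: all its later returns are hidden too, and its state only records the number of units received.

The conditional mean of $\theta_j$ at the top is exactly $\Theta_j$, because $e^+-(e^+/e^-)e^-=0$. Thus $m(s)$ remains a martingale, and

$$0\le m(s)\,d_j\le\Lambda\quad\text{in every state of every capped project }j.\tag{1}$$

Any policy for the capped projects can be run on the original projects with the same value.

**Theorem 2** (a) *If a policy for the capped projects consumes at most $tB$ units in expectation, $t\ge1$, then the expected number of projects that reach the top is at most $t\alpha/4$.*

(b) *The optimal value for the capped projects is at least $(1-\alpha)\mathrm{OPT}$.*

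*Proof* (a) Let $N$ be the expected number in question. Extend the policy by raising every project at the top to $d_j$ units. The value is then at least $N\Lambda$, and the expected consumption is at most $(t+N)B$. Lemma 2 gives $N\Lambda\le(t+N)L$, that is, $N\le t\alpha/4$.

(b) Run an optimal policy $\pi$ on the original projects, and mark a project when its capped version reaches the top. The new policy follows $\pi$ until the first mark, and then gives the marked project as many of the remaining units as it can take. This is a policy for the capped projects, and it gives the marked project at least as many units as $\pi$ does. Its loss is therefore at most

$$\mathbb E\sum_j\theta_jx_j\,\mathbf 1\{\pi\text{ marks a project other than }j\}.$$

Split the projects uniformly at random into sets $S_1$ and $S_2$. The loss is at most $4\,\mathbb EF_1F_2$, where $F_1=\sum_{j\in S_1}m(s_j)x_j$, $s_j$ is the final state of the original project $j$, and $F_2$ indicates a mark in $S_2$. For each split, Lemma 1(a) and part (a) give $\mathbb EF_1F_2\le\mathrm{OPT}\cdot\alpha/4$. □

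### 2.3 Long and short projects

Sections 3 and 4 are devoted to the following theorem.

**Theorem 3** *Fix $q$, $0<c\le1$ and $0<\xi\le c/100$ with $1/\xi$ an integer. There are constants $0<\sigma<c$ and $B_0$ with the following property. Let $B\ge B_0$, and consider any set of the capped projects in which every project is* long*, $d_j\ge cB$, or* short*, $d_j\le\sigma B$. Then there is a polynomial-time policy that uses at most $(1+O(\xi))B$ units and loses at most $O(\sqrt\xi)\Lambda/c$ against the optimum for this set with budget $B$.*

*Proof of Theorem 1* By Lemma 2, $\Lambda\le80\,\mathrm{OPT}/\alpha$. For each $c$, choose $\xi$ so small that Theorem 3 uses at most $(1+\alpha')B$ units and loses at most $\alpha\,\mathrm{OPT}$. Let $\sigma(c)$ be the corresponding constant. Put $c_0=1$ and $c_{i+1}=\sigma(c_i)$.

Draw $i$ uniformly from $[0,1/\alpha-1]$ and delete the projects with $c_{i+1}B<d_j<c_iB$. Each project is deleted with probability at most $\alpha$. Apply Theorem 3 with $c=c_i$, and then Lemma 3. By Theorem 2, the value is at least

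$$(1-4\alpha)\big((1-\alpha)^2-\alpha\big)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.$$

If $B$ is below one of the $1/\alpha$ constants $B_0$, then there are only polynomially many histories, and AK1 is solved exactly by dynamic programming. □

## 3 Generic search problem

### 3.1 Formulation

The generic problem, denoted as SG, involves many sources and one controller.

A *source* is a finite acyclic Markov chain. A step from a non-terminal state $s$ takes time $1/B$, earns $r(s)\ge0$, and sends *signal* $\tau$ with probability $p_\tau(s)$, where $p(s):=\sum_\tau p_\tau(s)<1$. A source that has sent a signal cannot be used again. If no signal is sent, the source passes to a random observed state. These transitions, conditioned on the absence of a signal, form the *silent chain* of the source.

The *vector* of a step is $(1/B,\,r(s),\,(p_\tau(s))_\tau)$, and its *size* is the sum of its entries. A source is *$\kappa$-small* if, from each state, the expected total size of the remaining steps of its silent chain is at most $\kappa$. A source is a *path* if its silent chain is deterministic.

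The *controller* has at most $Q$ states, $Q$ signals and $Q$ *moves*. A signal changes the controller state according to a given map. Each move is available in specified states, lasts at least $1/Q$, earns a non-negative profit not exceeding its duration, and leads to a random observed controller state.

**Problem SG:** Choose steps and moves adaptively, with total duration at most $T$, so as to maximize the expected profit.

Let $G^*$ be the optimal value. We assume that, for a given $H\ge1$,

(A) under every policy of duration at most $2$, the expected number of signals is at most $H$ and the expected square of the total profit is at most $100$.

By the Cauchy–Schwarz inequality, stopping a policy on an event of probability $O(\xi)$ then costs $O(\sqrt\xi)$. Define

$$K=\lceil H/\xi\rceil,\qquad\gamma=\xi/K,\qquad W=\lceil1/\sqrt\xi\,\rceil.$$

**Theorem 4** *Fix $\xi\le1/100$, $H$ and $Q$. There is a constant $\kappa=\kappa(\xi,H,Q)$, $0<\kappa\le\gamma$, with the following property. If* (A) *holds, $T\le3/2$, and every source is $\kappa$-small or a $\gamma$-small path, then a policy for* SG *with duration at most $T+7\xi$ and value at least $G^*-O(\sqrt\xi)$ can be found in polynomial time.*

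It is important that $\gamma$ does not depend on $Q$. The proof has three components:

- a description of a near-optimal policy by a constant number of vectors,
- a proof that these vectors can be produced by sources that do not observe each other, and
- an algorithm that finds such behaviour of the sources and executes it.

Below, $|\cdot|$ denotes the $\ell_1$-norm.

### 3.2 Designs

Let $\mathcal T$ be a rooted tree of $\lceil4K/\gamma\rceil+K+2Q+1$ rounds. A round is a level of *search nodes* followed by a level of *control nodes*. A search node has one child for each signal and one for silence. A control node has one child for each controller state. The number $|\mathcal T|$ of nodes is a constant, and the path to a node determines the controller state at it.

A *design* assigns an available move or a pass to each control node, and a non-negative vector $z_h=(t_h,r_h,(p_{h\tau})_\tau)$ to each search node $h$. It defines a random walk from the root. At a search node, the walk spends time $t_h$ and earns $r_h$. It then goes to child $\tau$ with probability $p_{h\tau}$, and to the silent child otherwise. At a control node, the walk performs the move, if any, and goes to the child named by the resulting state.

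Let $G(z)$ be the expected profit of the walk; the moves are suppressed in this notation. A design is *admissible* if $|z_h|\le2\gamma$ for all $h$ and, on every path from the root, the time is at most $T+2\xi$, the profit is at most $2W$, and $\sum_h|z_h|\le5K$.

Suppose that $z$ is admissible, $z'$ has the same moves, and $\sum_h|z_h-z'_h|\le\zeta\le1/2$ on every path. The two walks can be coupled so that they separate with probability at most $\zeta$. Hence,

$$G(z')\ge G(z)-(2W+1)\zeta.\tag{2}$$

Designs are produced by the following *experiment*. The nodes of $\mathcal T$ are visited in a fixed order, parents first. The root receives the sources in their initial states. Every other node receives copies of the sources in the states in which its parent left them. At a search node, steps of the silent chains can be made adaptively, with fresh randomness. The vector of the node is the sum of the vectors of these steps.

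**Lemma 4** *The experiment can be conducted, and the moves chosen, so that the resulting random design $Z$ is always admissible and $\mathbb EG(Z)\ge G^*-O(\sqrt\xi)$.*

*Proof* Take a deterministic optimal policy. Stop it when the number of signals reaches $K$, the sum of $p(s)$ over its steps reaches $K$, or its profit reaches $W$. The first two quantities have the same expectation, which is at most $H$. Hence, each of the first two events has probability at most $\xi$. The third costs at most $100/W$ by (A). The stopped policy $\pi$ has value at least $G^*-O(\sqrt\xi)$, and the total size of its steps is at most $4K$.

Each node will carry a history of $\pi$, starting with the empty history at the root. At a control node, assign the next action of $\pi$ if it is a move, and a pass otherwise. The children receive the correspondingly extended histories.

At a search node $h$, continue $\pi$ as if no signals were sent. Stop when the steps at this node have total size at least $\gamma$, or when $\pi$ chooses a move or terminates. Let $s_1,\dots,s_k$ be the states from which these steps were made, and let $Z'_h$ be the sum of their vectors. Then $|Z'_h|\le2\gamma$.

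The silent child receives the whole extended history. For child $\tau$, draw $i\in[1,k]$ with probability proportional to $p_\tau(s_i)$, and give the child the history that ends with signal $\tau$ at step $i$. The steps $i+1,\dots,k$ are *cut off*. Their transitions are stored, and they are replayed if $\pi$ asks for them in this subtree. Subtrees that cannot be reached receive zero vectors and passes.

The vector $Z'_h$ includes replayed steps. Let $Z_h$ count only the new steps. Then $Z$ is an outcome of the experiment.

On a path, at most $K$ rounds end with a signal, at most $4K/\gamma$ silent rounds reach size $\gamma$, and at most $2Q$ rounds contain a move. Hence, $\mathcal T$ is deep enough. The steps cut off on a path have total size at most $2\gamma K=2\xi$, and the other steps belong to one run of $\pi$. Therefore, $Z'$ and $Z$ are admissible, and they differ by at most $2\xi$ on every path.

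An actual run of $\pi$ can be generated in the same rounds: first draw the silent continuation, then toss a fresh signal coin for each step, and cut at the first signal. The only difference from the walk on $Z'$ is that the pair $(i,\tau)$ has probability $p_\tau(s_i)\prod_{i'<i}(1-p(s_{i'}))$ instead of $p_\tau(s_i)$. The total variation distance at node $h$ is at most $(\sum_ip(s_i))^2\le2\gamma|Z'_h|$. Its sum along a path is at most $10\xi$. If the two processes agree, the walk earns at least as much as $\pi$. Thus $\mathbb EG(Z')\ge G^*-O(\sqrt\xi)$, and (2) completes the proof. □

### 3.3 Independent plans

A *plan* for source $j$ is a possibly randomized rule for making its steps in the experiment that observes no other source. Let $D_j$ be the contribution of source $j$ to the vectors of all nodes. Write $Z=Z^1+Z^2$, where $Z^1$ comes from the $\gamma$-small paths and $Z^2$ from the other sources. Let $\mathcal P$ be the set of vectors $\sum_j\mathbb ED_j$ attainable by plans for the latter sources.

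The set $\mathcal P$ has a linear description of polynomial size. Let $y_h(s)$ be the probability of a step from state $s$ at node $h$, and let $w_h(s)$ be the probability that node $h$ leaves the source in state $s$. If $\Pi$ is the silent transition matrix, then

$$w_h(s)+y_h(s)=w_{\mathrm{parent}(h)}(s)+\sum_{s'}y_h(s')\Pi(s',s),\qquad y,w\ge0.$$

Here $y_h(s)=0$ if $s$ is terminal or $h$ is not a search node, and at the root the parent term indicates the initial state. Conversely, every solution is realized by the plan that makes a step from $s$ at $h$ with probability $y_h(s)/(y_h(s)+w_h(s))$. The vector $\mathbb ED_j$ is linear in $y$.

Put $\kappa'=\kappa|\mathcal T|$. At any moment of the experiment, the expected further growth of $|D_j|$ for a $\kappa$-small source is at most $\kappa'$. By Lemma 1(b),

$$\mathbb E|D_j|^k\le k!\,(\kappa')^{k-1}\,\mathbb E|D_j|.\tag{3}$$

Fix a uniform grid, independent of $\kappa$, so fine that rounding all entries of a design down to it changes the design by at most $\gamma/3$ in norm.

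**Lemma 5** *If $\kappa$ is sufficiently small, then, with probability at least $1-\xi$, the rounded vector $Z^2$ is within distance $\gamma$ of $\mathcal P$.*

*Proof* Since $|Z^2|\le|\mathcal T|$, only a constant number $N_0$ of grid points can occur. Let $z$ be one of them at distance more than $\gamma$ from $\mathcal P$. By separation, there is a vector $\lambda$ with entries of absolute value at most $1$ such that

$$\lambda\cdot z>\mu+\gamma,\quad\text{where }\mu=\max_{y\in\mathcal P}\lambda\cdot y.$$

Choose $a$ with $e^{-a\gamma/3}\le\xi/N_0$, and then $\kappa$ with $8a\kappa'|\mathcal T|\le\gamma/3$. Let $\lambda'$ be obtained by subtracting $8a\kappa'$ from each entry of $\lambda$. Its entries have absolute value at most $2$. For any plan, the exponential series and (3) give

$$\mathbb Ee^{a\lambda'\cdot D_j}\le1+a\lambda'\cdot\mathbb ED_j+8a^2\kappa'\,\mathbb E|D_j|=1+a\lambda\cdot\mathbb ED_j\le e^{a\lambda\cdot\mathbb ED_j}.$$

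A source together with all its copies is one finite controlled process, and these processes are independent. Hence, Lemma 1(a) gives $\mathbb Ee^{a\lambda'\cdot Z^2}\le e^{a\mu}$, however the experiment is conducted.

If $Z^2$ rounds to $z$, then $\lambda'\cdot Z^2\ge\lambda\cdot z-2\gamma/3>\mu+\gamma/3$. By Markov's inequality, this has probability at most $\xi/N_0$. Sum over $z$. □

### 3.4 Algorithm

**Algorithm SG-A.** Enumerate all choices of moves and all pairs of non-negative grid vectors $(z^1,z^2)$ for which $z=z^1+z^2$ is admissible. Apply two tests to each pair.

1. By linear programming, look for a point of $\mathcal P$ within distance $\gamma$ of $z^2$.
2. A deterministic plan for a path specifies a number of steps at each node, so each path has polynomially many such plans. Round their vectors down to a common grid with error at most $\gamma/n$ each, where $n$ is the number of sources. By dynamic programming over the paths, generate all sums of rounded vectors of norm at most $|\mathcal T|+1$. Look for a sum within distance $2\gamma$ of $z^1$.

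Among the designs that pass both tests, select one with the largest $G(z)$, together with its plans.

To execute the design, walk down $\mathcal T$. At a control node, perform its move, if any. At a search node, let every source carry out its plan for this node. Go to the silent child if no signal is sent, and to child $\tau$ if the only signal sent is $\tau$. A source that has sent a signal is simulated from then on. Stop if two signals are sent at one node, if a simulated source sends a signal, or if the duration is about to exceed $T+7\xi$.

*Proof of Theorem 4* The number of designs is constant, and both tests take polynomial time. Since $G(Z)\le2W$, Lemmas 4 and 5 yield a realization of $Z$ with $G(Z)\ge G^*-O(\sqrt\xi)$ whose rounded parts pass both tests. By (2), the selected design satisfies $G(z)\ge G^*-O(\sqrt\xi)$.

For the analysis of the execution, let the selected plans be carried out in advance on the whole tree, and let $\tilde Z$ be the resulting vector. Its first part is within $3\gamma$ of $z^1$. Its second part is a sum of independent vectors, and its mean is within $\gamma$ of $z^2$. By (3), the variances of its entries sum to at most $2\kappa'(|\mathcal T|+1)$. If $\kappa$ is sufficiently small, Chebyshev's inequality gives $|\tilde Z-z|\le5\gamma$ with probability at least $1-\xi$.

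Condition on such a realization of the experiment. The time limit is then never exceeded, and the signal coins are independent. First treat the simulated steps as real. At node $h$, the distribution of the outcome differs from that of the walk on $\tilde Z$ by at most $|\tilde Z_h|^2\le7\gamma|\tilde Z_h|$ in total variation. The sum along a path is $O(\xi)$. Together with (2), this gives the value $G(z)-O(\sqrt\xi)$ or more.

Finally, by (A), at most $H$ sources send real signals in expectation. After its signal, a source makes simulated steps of expected total size at most $\gamma$. Hence, both the expected simulated profit and the probability of a simulated signal are at most $\gamma H\le\xi$. This costs another $O(\sqrt\xi)$. □

## 4 Projects with a common value range

In this section, Theorem 3 is proved. Put $U=\Lambda/c$. Time is measured in units of $B$ and profit in units of $U$. By (1), a long project always satisfies $m(s)\le U/B$. Therefore, the credit earned on long projects never exceeds the time spent on them.

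### 4.1 Short projects

Let $0<\eta_0<1$ be a constant, which will be chosen in Sect. 4.4, and put $\sigma=\xi^2\eta_0/4$. Call a state of a short project *hot* if $m(s)d_j\ge\eta_0U$. As soon as a short project is hot, we *complete* it, that is, raise it to $d_j$ units.

Consider a policy whose duration apart from these completions is at most $2$, and let $N$ be its expected number of completions. Its value is at least $\eta_0N$. By Lemma 2 and $L\le U$, the value is at most $2+\sigma N$. Hence $N\le4/\eta_0$, the expected duration of the completions is at most $\xi^2$, and the value is at most $3$.

Projects that are hot initially are completed at the start and removed; no policy could earn more from them. Every other short project becomes a source that sends no signals. A step of this source is one unit, followed by a completion if the new state is hot. The step takes time $1/B$ and earns the expected profit of all these units. The source is $2\eta_0$-small, because its remaining time is at most $\sigma$ and its expected remaining profit is below $\eta_0$.

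Denote by P the problem consisting of these sources and the long projects, with duration at most $1$. Any policy for the capped projects can be imitated in P by replaying the completions, with no loss of value.

Let $R_j$ be the profit of short source $j$ under a policy of duration at most $2$. Lemma 1(b) gives $\sum_j\mathbb ER_j^2\le6$. A random split of the sources into two sets and Lemma 1(a) give $\sum_{i\ne j}\mathbb ER_iR_j\le4\cdot3\cdot3$. The long projects add at most $2$, so the total profit has second moment below $100$. The same bound holds in every problem constructed below. It establishes the second part of (A), and it shows that *an event of probability $O(\xi)$ always costs $O(\sqrt\xi)$*.

When a policy for P is executed, we stop it if the completions have taken more than time $\xi$, which has probability at most $\xi$. Thus, it suffices to find a policy for P with duration $1+O(\xi)\le2$ and loss $O(\sqrt\xi)$. There are two cases, separated by a constant $U_0$ defined in the next subsection.

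### 4.2 Large value range

Define

$$b=\lfloor\xi cB\rfloor,\qquad N_1=\lceil4/(\xi c)\rceil,\qquad C=(1+1/\xi)N_1/\xi^2,\qquad H=4C.$$

A *batch* consists of $b$ units, and a *grade* is one of the numbers $0,\xi,2\xi,\dots,1$. For large $B$, at most $N_1$ batches fit into time $2$.

The controller stores the number of available batches of each grade, truncated at $N_1$. A signal $(g,k)$ adds $k\le N_1$ batches of grade $g$. A move uses one batch of some grade $g$, lasts $b/B$ and earns $gb/B$. The bound $Q$ of this controller depends only on $\xi$ and $c$. Let

$$\kappa_1=\kappa(\xi,H,Q),\quad\eta=\kappa_1/3,\quad\delta=\frac{\xi^2\eta}{16C},\quad\ell=\lceil\delta B\rceil\le2\delta B,\quad U_0=\frac q{(\xi\delta)^2}.$$

Assume in this subsection that $U\ge U_0$.

A long project is *mature* when it has received $2\ell$ units. It then offers $\lfloor(d_j-2\ell)/b\rfloor\ge1$ batches, whose grade is $Bm(s)/U$ rounded down to a multiple of $\xi$. Let P′ be the variant of P in which mature projects can be used only through these batches, at the end of the run. A batch is executed by giving its units and ignoring their returns, which earns at least the stated profit in expectation.

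**Lemma 6** *The optimal value of* P′ *is at least that of* P *minus $O(\xi)$.*

*Proof* Take an optimal policy for P. For a long project that matures, let $m_j^*$ be its conditional mean at maturity and let $y_j=x_j-2\ell$.

If the project is at the top when it matures, nothing more is learned about it. Such runs contribute zero to $\mathbb E(\theta_j-m_j^*)y_j$. Let $E_j$ be the event that it matures without being at the top. On $E_j$, the average $\hat\theta_j$ of its returns $\ell+1,\dots,2\ell$ is observed. The conditional mean minimizes the mean square error, and, given $\rho_j$, a return has variance at most $q\theta_j$. Therefore,

$$\mathbb E\big[(\theta_j-m_j^*)^2;E_j\big]\le\mathbb E\big[(\theta_j-\hat\theta_j)^2;\,x_j\ge\ell\big]\le\frac q\ell\,\mathbb E[\theta_j;\,x_j\ge\ell]\le\frac{qU}{\ell B}\Pr(x_j\ge\ell).$$

Here all returns are regarded as drawn in advance. Given $\rho_j$, the event $x_j\ge\ell$ is independent of the returns that form $\hat\theta_j$.

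At most $B/\ell$ projects receive $\ell$ units, so the right-hand sides sum to at most $qU/\ell^2$. Since $\sum_jy_j\le B$,

$$\frac1U\,\mathbb E\sum_j(\theta_j-m_j^*)y_j\le\frac BU\,\mathbb E\max_j|\theta_j-m_j^*|\mathbf 1_{E_j}\le\frac BU\cdot\frac{\sqrt{qU}}\ell\le\xi.$$

Now simulate all units after maturity. At the end, give the saved units greedily to the mature projects in non-increasing order of $m_j^*$. This earns at least $\mathbb E\sum_jm_j^*y_j/U$. Each mature project can take at least $cB/2$ more units, so at most $3/c$ projects are used. Rounding down to whole batches loses at most $3\xi$, and rounding to grades loses at most $\xi$. □

**Preliminary phase.** Call a grade *saturated* if at least $N_1$ batches of it are available. Call a maturation *useful* if its grade is not saturated. As long as some immature long project has a stopping rule with

$$\Pr(\text{useful maturation})>C\cdot\mathbb E(\text{duration}),$$

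apply this rule. Such a rule is found, if it exists, by backward induction on the states of the project.

There are at most $(1+1/\xi)N_1$ useful maturations. Hence, the expected duration of the phase is at most $\xi^2$. We stop altogether if it exceeds $\xi$, which has probability at most $\xi$. The returns of this phase can be replayed to any policy. Therefore, the optimum of the remaining problem P′, still with duration $1$, is smaller than the original optimum by at most $\xi^2$ in expectation.

Freeze the set of saturated grades at the end of the phase. Summing over the stopping rules induced by any subsequent policy, we obtain

$$\mathbb E(\text{number of useful maturations})\le C\cdot\mathbb E(\text{time spent on immature long projects}).\tag{4}$$

**Sources.** Let $u(s)$ be the probability of a useful maturation if a long project is run from state $s$ to maturity. Call $s$ *hot* if $u(s)\ge\eta$. By (4), the current state of every immature project has $u(s)\le4\delta C<\eta$.

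Each immature long project becomes a source. A step gives it one unit and earns $m(s)/U$. If the new state is hot, the project is completed to maturity within the same step. The step sends a signal, announcing the batches offered, exactly when it results in a useful maturation. In SG, these completions take no time and earn nothing.

Let $N_c$ and $N_s$ be the expected numbers of such completions and of signals under a policy of duration at most $2$. The definition of a hot state and (4) give

$$\eta N_c\le N_s\le C(2+4\delta N_c)\le2C+\eta N_c/2.$$

Thus $N_c\le4C/\eta$ and $N_s\le H$, so (A) holds. The true expected duration of the completions is at most $4\delta N_c\le\xi^2$.

Next, run the silent chain of a source and toss the signal coin at every step, continuing after successes. From each state, the probability of at least one success is $u(s)<\eta$. The expected number of successes, which is the expected sum of $p(s)$, is therefore at most $\eta/(1-\eta)\le2\eta$. Time and profit add at most $8\delta\le\eta$. Hence, the source is $\kappa_1$-small.

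A policy for the remaining problem P′ is imitated in this instance of SG, with $T=1$, by replaying the completions. Only their credit, at most $\xi^2$ in expectation, is lost. Conversely, the policy of Theorem 4 is executed by actually performing the completions, and by stopping if they have taken more than time $\xi$. This settles the case $U\ge U_0$, provided that $2\eta_0\le\kappa_1$.

### 4.3 Small value range

Assume that $U<U_0$. Nonzero returns of long projects are now rare, and we use the first one of each project as its signal. The symbols $H$, $\ell$ and the term batch are defined anew in this subsection.

**Preliminary phase.** As long as there is a long project not at the top and a feasible number $x$ such that $x$ more units take it to the top with probability above $x/(\xi^2B)$, give it these units. If $t$ is the expected duration of the phase, then Theorem 2(a) gives $t/\xi^2\le\max\{1,t\}$. Hence $t\le\xi^2$. As before, we stop altogether if the duration exceeds $\xi$, and the phase costs $O(\sqrt\xi)$. From now on, units are counted from the end of this phase. Each long project can still take at least $cB/2$ units.

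Put $C_1=U_0+1/\xi^2$ and $H=4C_1$, and let $K$ and $\gamma$ be as in Sect. 3.1. Put $I=\lceil2C_1/\xi^2\rceil$, draw $i$ uniformly from $[1,I]$, and define

$$\ell=2^i\Big\lfloor\frac{\gamma B}{4C_12^I}\Big\rfloor,\qquad A=\Big\lfloor\frac{\xi B}{C_1\ell}\Big\rfloor.$$

For large $B$, the numbers $B/\ell$ and $A$ are bounded by constants. Moreover, $K\ell/B\le\xi$ and $A\ell/B\le\xi/C_1$.

**Sources.** The first $\ell$ units of a long project form a source, whose steps earn $m(s)/U$. It sends a signal when a nonzero return is observed or the project passes to the top. Silence determines the next state, so the source is a path.

An observed nonzero return has probability at most $m(s)\le U/B$ per unit. Together with the preliminary phase, this bounds the probability of a signal within $x\le\ell$ steps by $C_1x/B\le1/2$. Consequently, the sum of $p(s)$ over the path is at most $2C_1\ell/B$, and the total size is at most $4C_1\ell/B\le\gamma$. Thus, the source is a $\gamma$-small path.

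A rule that allows $x$ steps makes at least $x/2$ steps in expectation. Hence, its signal probability is at most $2C_1$ times its expected duration. Summing over the sources proves (A).

**Types.** A *batch* consists of $\ell$ units given to one long project. Its *outcome* is "top" if the project is then at the top. Otherwise, it is "overflow" if at least two returns were nonzero, and the total return if not. After an overflow, all further outcomes are defined to be overflow, with zero profit. Any other outcome determines the new state.

By the martingale property, a batch started in state $s$ has expected profit $\ell m(s)/U$. The probability of some overflow within time $2$ is at most

$$\frac{2B}\ell\binom\ell2\Big(\frac UB\Big)^2\le\frac{C_1^2\ell}B\le\xi.$$

The *type* of a state records the number of whole batches that the project can still take. For each sequence of outcomes of at most that length, it also records the probability of the sequence and the value of $Bm/U$ after it, both rounded down to multiples of a constant $\beta$. The latter value is taken to be zero after an overflow or an impossible sequence.

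There is only a constant number of sequences. Choose $\beta\le\xi$ so small that the outcome sequences of two states of the same type have total variation distance at most $\xi/(K+A)$. The number of types is constant. Select a representative state of each type that occurs.

**Controller.** Let $s_j$ be the state of long project $j$ after $\ell$ silent steps. For each type, *reserve* $K+A$ projects whose state $s_j$ has this type, or all of them if there are fewer. A signal reports the type of the new state and, if the project is reserved, its index.

The controller keeps a list of *entries*, each consisting of a type and a sequence of outcomes. Each of the first $K$ signals adds an entry of the reported type. There are two kinds of moves, both of duration $\ell/B$.

- An *activation* selects a reserved project $j$ that has neither sent a signal nor been activated, and adds an entry with the type of $s_j$. It earns nothing and does not affect the source. At most $A$ activations are allowed.
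- A *batch* extends an entry that can still take one. The distribution of the outcome and the profit are those of the representative state, given the earlier outcomes of the entry.

The controller also remembers the numbers of signals, up to $K$, and of activations, and which reserved projects have signaled or been activated. Its bound $Q$ is a constant, which we take to be valid for all $i$. Let $\kappa_2=\kappa(\xi,H,Q)$ and $T=1+3\xi$.

**Lemma 7** (a) *On average over $i$, the optimal value of this instance of* SG *is at least that of the remaining problem* P *minus $O(\sqrt\xi)$.*

(b) *Any policy for this instance with duration at most $2$ can be executed in* P *with no longer duration and with loss $O(\sqrt\xi)$.*

*Proof* (a) Let $\pi$ be optimal for the remaining problem P. The possible values of $\ell$ below $x_j$ sum to at most $2x_j$. Hence, if $N$ long projects receive more than $\ell$ units, then $\mathbb E(\ell N)\le2B/I$ and

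$$\Pr(N>A)\le\frac{2C_1}{\xi I}\le\xi.$$

More than $K$ signals occur with probability at most $\xi$. Stop $\pi$ if either event, or an overflow, occurs.

Imitate $\pi$ by source steps until a long project sends a signal or has received $\ell$ units. In the first case, the signal creates an entry for it. In the second case, when $\pi$ asks for another unit, activate a reserved project whose type is that of $s_j$. If this type has $K+A$ reserved projects, then one of them is still available. Otherwise all its projects are reserved, and we always activate $j$ itself.

Further requests of $\pi$ for this project are served by batches of its entry, which are made in advance. Couple the outcome sequence of the entry with that of the true state, draw the individual returns conditionally on the outcomes, and replay them to $\pi$. There are at most $K+A$ entries, so some coupling fails with probability at most $\xi$. Units beyond the last whole batch are simulated.

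These simulated units lose at most $(K+A)\ell/B\le2\xi$. Replacing states by representatives changes the profit per unit of time by at most $\beta$. Activations and unused parts of batches add at most $(K+2A)\ell/B\le3\xi$ to the duration.

(b) Execute source steps directly. To activate project $j$, give it all the remaining units of its source, and stop if they produce a signal. This happens at some activation with probability at most $A\cdot2C_1\ell/B\le2\xi$. Otherwise the project is in state $s_j$. Later requests for its source steps are replayed, and their credit has already been earned.

Every entry now belongs to a different project. Execute its batches on that project, stopping if an outcome is impossible for the representative. The coupling from part (a) shows that the loss is $O(\sqrt\xi)$. □

Theorem 4 and Lemma 7 settle the case $U<U_0$, provided that $2\eta_0\le\kappa_2$.

### 4.4 Choice of the constants

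The constants of Sect. 4.2, including $\kappa_1$ and $U_0$, depend only on $q$, $c$ and $\xi$. They determine the constants of Sect. 4.3, including $\kappa_2$. None of them depends on $\eta_0$. We can therefore set $\eta_0=\min\{\kappa_1,\kappa_2\}/2$, which fixes $\sigma$. Finally, choose $B_0$ so large that every rounded length above is positive and within a factor of two of its unrounded value.

In both cases, the policy of Theorem 4 lasts at most $1+10\xi$, and the preliminary phase and the completions add $O(\xi)$. All sources have polynomially many states. Their data, the preliminary rules and the types are computed by backward induction in polynomial time. The total loss is $O(\sqrt\xi)$ in units of $U=\Lambda/c$. This proves Theorem 3. □

## 5 Conclusions and suggestions for future research

The paper establishes:

- a $(1-\varepsilon)$-approximate randomized policy for the problem AK1 with arbitrary independent priors and arbitrary bounds $d_j$, which never exceeds the budget and, for fixed $q$ and $\varepsilon$, runs in time polynomial in $B$ and the input length,
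- as a special case, such an approximation scheme for the finite-horizon Bayesian multi-armed bandit problem with Bernoulli rewards, and
- a reduction of AK1, with an arbitrarily small relative loss, to projects whose conditional expected profit functions lie in a common value range.

The degree of the polynomial grows very quickly with $1/\varepsilon$, so the scheme is of theoretical interest only, and no lower bound on the running time is proved here. It would be interesting to determine whether an FPTAS exists, and whether the result extends to unbounded $q$ or to unknown concave profit functions.

## Appendix. Budget reduction procedure

We prove Lemma 3. Put

$$M=8/\alpha^3,\qquad\alpha'=\alpha^2/(4M^{1/\alpha}),\qquad\Delta=\lfloor\alpha'B\rfloor,$$

and assume $\Delta\ge1$, since otherwise there is nothing to do. Draw $i$ uniformly from $[0,1/\alpha-1]$, and put $k=\Delta M^i$ and $S_0=4k/\alpha^2\le B$. Declare each project *virtual* independently with probability $\alpha$.

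Run the given policy $\pi$, but simulate a unit instead of spending it in three cases:

1. the project is virtual,
2. $\pi$ has already requested $B-S_0$ units in total and $k$ units for this project,
3. $B$ units have actually been spent.

Once a unit of a project is simulated, so are all its later units. The run of $\pi$ thus has its original distribution and is independent of $i$ and of the virtual projects. The budget $B$ is never exceeded. Whether a unit is spent is decided before its return is drawn, so the new value is $\mathbb E\sum_j\theta_jx'_j$, where $x'_j$ counts the units actually spent. Fix a run of $\pi$. It suffices to show that $\mathbb Ex'_j\ge(1-4\alpha)x_j$.

Case 1 affects project $j$ with probability $\alpha$.

Case 2 does not affect it if $x_j\le k$. If $x_j>Mk$, then this case removes at most $S_0+\Delta\le2S_0=\alpha Mk\le\alpha x_j$ of its units. The remaining event $k<x_j\le Mk$ has probability at most $\alpha$.

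For case 3, fix $i$ and let $S=\sum_j\min\{x_j,k\}$. If $S\le S_0$, then case 2 already limits the spending to $B-S_0+S\le B$. If $S>S_0$, then the part of $S$ that belongs to virtual projects has mean $\alpha S\ge2\Delta$ and variance at most $\alpha kS$. By Chebyshev's inequality, it is below $\Delta$ with probability at most $4k/(\alpha S)\le\alpha$. Hence, case 3 removes additional units with probability at most $\alpha$. Adding the four losses proves the lemma. □

## References

Bhalgat A, Goel A, Khanna S (2011) Improved approximation results for stochastic knapsack problems. In: Proceedings of SODA 2011, pp 1647–1665

Blackwell D (1956) An analog of the minimax theorem for vector payoffs. Pacific J Math 6(1):1–8

Bradt RN, Johnson SM, Karlin S (1956) On sequential designs for maximizing the sum of $n$ observations. Ann Math Stat 27(4):1060–1074

Farias VF, Madan R (2011) The irrevocable multiarmed bandit problem. Oper Res 59(2):383–399

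Frederickson GN, Johnson DB (1982) The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. J Comput Syst Sci 24(2):197–208

Fu H, Li J, Xu P (2018) A PTAS for a class of stochastic dynamic programs. In: Proceedings of ICALP 2018, pp 56:1–56:14

Gittins JC (1979) Bandit processes and dynamic allocation indices. J R Stat Soc Ser B 41(2):148–177

Guha S, Munagala K (2013) Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525

Gupta A, Krishnaswamy R, Molinaro M, Ravi R (2011) Approximation algorithms for correlated knapsacks and non-martingale bandits. In: Proceedings of FOCS 2011, pp 827–836

Gurevsky E, Kopelevich D, Kovalev S, Kovalyov MY (2023) Integer knapsack problems with profit functions of the same value range. 4OR 21:405–419

Hochbaum DS, Maass W (1985) Approximation schemes for covering and packing problems in image processing and VLSI. J ACM 32(1):130–136

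Ibarra OH, Kim CE (1975) Fast approximation algorithms for the knapsack and sum of subset problems. J ACM 22(4):463–468

Li J, Yuan W (2013) Stochastic combinatorial optimization via Poisson approximation. In: Proceedings of STOC 2013, pp 971–980

Ma W (2018) Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. Math Oper Res 43(3):789–812
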